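\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{result}{Result}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\mt}{m_{try}}
\newcommand{\mh}{\widehat m}
\newcommand{\Nh}{\widehat N}
\newcommand{\vd}{\operatorname{var}_d}
\newcommand{\cd}{\operatorname{cov}_d}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf\Large Model calibration on random forests can erase the design weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model calibration has been proposed for turning random forest predictions into a single set of survey weights. We show that the guarantees of the random forest model-assisted estimator do not carry over to these weights. We first study forests of $B\to\infty$ CART trees with $\mt\to\infty$ split candidates, grown on sufficiently many uninformative binary variables. The node size $n_0$ is polynomial in the sample size and lies in a range that fixes the depth. If the survey variable is correlated with the inclusion probabilities, linear calibration adds an error of exact order $\min\{1,B\log(\mt)/n_0\}$, whose leading term we compute. When $B\log(\mt)/n_0\to\infty$, every calibrated weighting system with bounded mean square asymptotically returns the \emph{unweighted} sample mean. Inconsistency also occurs in an example of growing dimension that meets all the regularity assumptions of Dagdoug, Goga and Haziza. Finally, under these assumptions, weights linearly calibrated on a single tree and applied to another bounded variable have worst-case error of exact order $n_0^{-1/2}$. One auxiliary variable suffices to attain this rate.
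\end{abstract}

\section{Introduction}

Following \cite{DS}, calibration has become the usual way of building auxiliary information into survey weights. \cite{WS} proposed calibrating on the fitted values of a working model. \cite{MR05} proved root-$n$ consistency of this approach for neural networks and local polynomials, and \cite{MR09} adapted it to several survey variables. In this article, the fitted values come from a random forest (RF) in the sense of \cite{Br}.

Let $S$ be a sample of fixed size $n$ from a population $U$ of size $N$, with selection indicators $I_k$, inclusion probabilities $\pi_k$ and design weights $d_k=1/\pi_k$. The Horvitz--Thompson estimator of $t_y=\sum_{k\in U}y_k$ is $\widehat t_\pi=\sum_{k\in S}d_ky_k$. A vector of $p$ auxiliary variables is known for every unit, and a forest fitted to the sample gives predictions $\mh_k$, $k\in U$. \cite{DGH}, hereafter DGH, studied the model-assisted estimator
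\[
\widehat t_{rf}=\sum_{k\in U}\mh_k+\sum_{k\in S}d_k(y_k-\mh_k).
\]
Under assumptions recalled in Section \ref{sec:setup}, they proved that
\begin{equation}\label{eq:DGH}
N^{-1}\E|\widehat t_{rf}-t_y|\le C\big(n^{-1/2}+n_0^{-1}\big),
\end{equation}
where $n_0$ is the minimal node size. They also obtained asymptotic normality when $n_0$ grows like a power of $n$ larger than $1/2$. The number $B$ of trees plays no part in these results, and DGH advise taking it large.

To obtain one set of weights for a whole survey, Section 5 of DGH proposes weights $w_k$ that satisfy
\begin{equation}\label{eq:cal}
\sum_{k\in S}w_k=N,\qquad \sum_{k\in S}w_k\mh_k=\sum_{k\in U}\mh_k,
\end{equation}
along with similar equations for other important variables. Calibration on forests is now available in software \citep{Fe}. DGH state no theorem for it, but the earlier theory suggests that \eqref{eq:DGH} should continue to hold.

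In this paper, we show that it does not, and we measure the loss.
\begin{enumerate}
\item[(i)] For forests grown on many uninformative binary variables, under (A1)--(A4) below, we find the leading error term of linear calibration (Result \ref{res:main}). Under an informative design it grows in proportion to $B$ until it reaches order one. With enough greedy trees, no choice of distance function or of further constraints gives a consistent estimator with weights of bounded mean square (Result \ref{res:any}).
\item[(ii)] Linear calibration can be inconsistent under all the regularity assumptions of DGH, with $p$ growing (Result \ref{res:H}). The same example shows that the term $n_0^{-1}$ in \eqref{eq:DGH} and their exponent $1/2$ cannot be improved.
\item[(iii)] For one tree, the worst-case rate of linear calibration over bounded survey variables is $n_0^{-1/2}$ under those assumptions, already for $p=1$ (Result \ref{res:tree}).
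\end{enumerate}

The closest negative result that we know in survey sampling is in \citet[Section A.2]{An}. There, the artificial interpolating rule $\mh_k=I_k$ makes the model-assisted estimator inconsistent. Our examples use ordinary forests with large terminal nodes, and calibration fails even when $\widehat t_{rf}$ is root-$n$ consistent. They contrast with the consistency of tree-based model-assisted estimators for arbitrary $p$ obtained by \cite{DGH2}. The mechanism resembles the bias caused by many weak instruments \citep{Be}. In that setting, \cite{LRW} showed by a bias decomposition and simulations that a small variance of machine-learned fitted values magnifies the effect of overfitting. We know of no earlier rate or limit for this effect with forests. The bias of $\widehat t_{rf}$ in (ii) is the classical bias of separate ratio estimators \citep[Chapter 6]{Co}.

Section \ref{sec:setup} defines the procedures. Section \ref{sec:forest} treats forests with many trees and Section \ref{sec:tree} a single tree. Section \ref{sec:final} discusses the scope of the results. The longer proofs are in the Appendix.

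\section{Random forests and model calibration}\label{sec:setup}

\subsection{Random forests}

Tree $b=1,\dots,B$ uses a subsample $S_b$ of $n'$ units drawn from $S$ without replacement. At a node with at least $3n_0$ units of $S_b$, we draw $\mt$ of the $p$ variables at random. A cut along one of them is \emph{admissible} if it leaves at least $n_0$ units of $S_b$ on each side. We take the admissible cut that most reduces the variance of $y$ among the units of $S_b$ in the node, breaking ties at random. A node is terminal if it has fewer than $3n_0$ such units or no admissible cut.

The variance is computed with weights $\omega_k$. The choice $\omega_k=1$ is the CART criterion used by DGH, and we also allow $\omega_k=d_k$. As in DGH, a tree predicts by the $d$-weighted mean of $y$ over the units of $S_b$ in the terminal node, and $\mh_k$ is the average of the $B$ predictions.

\subsection{Model calibration}

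Put $\Nh=\sum_{S}d_k$. For a vector $f$ indexed by $U$, let $\bar f_U$ and $\bar f_S$ be its unweighted means over $U$ and $S$, and let $\bar f_d=\Nh^{-1}\sum_S d_kf_k$ be its H\'ajek mean. The variance and covariance associated with the H\'ajek mean are $\vd$ and $\cd$. We abbreviate the means of $\mh$ to $\bar m_U$ and $\bar m_d$.

Linear calibration takes the solution of \eqref{eq:cal} of the form $w_k=d_k(\lambda_0+\lambda_1\mh_k)$. For a survey variable $z$, the estimator $\widehat t_{z,mc}=\sum_Sw_kz_k$ is then given by
\begin{equation}\label{eq:mc}
N^{-1}\widehat t_{z,mc}=\bar z_d+(\bar m_U-\bar m_d)\,\frac{\cd(z,\mh)}{\vd(\mh)} ,
\end{equation}
where the ratio is set to zero if $\vd(\mh)=0$. For comparison,
\begin{equation}\label{eq:rf}
N^{-1}\widehat t_{rf}=\bar y_d+(\bar m_U-\bar m_d)+(\Nh/N-1)(\bar y_d-\bar m_d).
\end{equation}

\subsection{Regularity assumptions}

Limits are taken along a sequence of populations with $N\to\infty$, whose values may change with $N$. We use the numbering of the arXiv version of DGH. Besides subsampling fractions with positive limits, their assumptions are as follows.
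\begin{enumerate}
\item[(H1)] The $y_k$ are uniformly bounded.
\item[(H2)] $n/N$ has a limit in $(0,1)$.
\item[(H3)] The $\pi_k$ and the joint inclusion probabilities $\pi_{ki}$ are bounded away from zero, and $\max_{k\ne i}|\pi_{ki}-\pi_k\pi_i|=O(1/n)$.
\item[(H4)] $\max_{k\ne i}|\E\{(I_k-\pi_k)(I_i-\pi_i)\mid\widehat{\mathcal P}\}|\le C/n$, where $\widehat{\mathcal P}$ denotes the fitted partitions.
\item[(H5)] The forest that uses population means in the cells of $\widehat{\mathcal P}$, and the forest $\widetilde m$ grown on $U$, differ by $o(1)$ in mean square at every point.
\item[(H6)] $\E\{(I_iI_j-\pi_i\pi_j)(I_kI_l-\pi_k\pi_l)\}\to0$ uniformly over distinct $i,j,k,l$.
\item[(H7)] The standardized difference estimator based on $\widetilde m$ is asymptotically normal.
\end{enumerate}
Under (H2) and (H3), $\Nh/N-1$ and $\bar f_d-\bar f_U$ are $O(n^{-1/2})$ in $L^2$ for every bounded nonrandom $f$.

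\section{Asymptotic properties: Many trees}\label{sec:forest}

\subsection{Assumptions}

Design consistency is meant to hold even when the working model is useless. We test this with auxiliary variables that carry no information.
\begin{enumerate}
\item[(A1)] (H1)--(H3) hold, and the population variance of $y$ is bounded away from zero.
\item[(A2)] The entries of the $N\times p$ auxiliary matrix $X$ are independent and uniform on $\{-1,1\}$, and $X$ is independent of $S$.
\item[(A3)] $B\to\infty$, $\varphi=n'/n$ is bounded away from zero, and $n_0\ge n^{c_1}$ for some $c_1>0$. For some $J=2^L$ with $L\ge1$, we have $1.6\le n'/(Jn_0)\le2.9$.
\item[(A4)] $\mt\,n_0(\log n)^5\le p\le n^{c_2}$ for some $c_2$. Either $\mt\to\infty$ or $\mt=1$.
\end{enumerate}
The last condition in (A3) makes a typical tree have exactly $J$ terminal nodes. Any large $n_0\le n'/3.2$ meets it after a reduction of at most $10\%$. We put $\tau=2\log\mt$ if $\mt\to\infty$. If $\mt=1$, the splitting criterion is irrelevant, and we put $\tau=1$ and $\omega=d$.

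Probabilities refer to $S$, $X$ and the randomization of the forest. By Markov's inequality, each $\op$ statement also holds given $X$, for all $X$ outside a set of vanishing probability. The results therefore apply to most fixed populations of this kind.

\subsection{Asymptotic results}

Let $\bar y_\omega$ be the $\omega$-weighted sample mean. Define
\begin{gather*}
u_k=I_k\omega_k(y_k-\bar y_\omega),\qquad s_u^2=\frac1n\sum_{k\in S}u_k^2,\\
\gamma=\frac{\tau(J-1)}{n}\,\frac{\cd(y,u)}{s_u^2},\qquad
\Lambda=\frac{\varphi\,\tau B(J-1)}{n}.
\end{gather*}
Note that $\sum_Uu_k=0$ and $\Lambda\asymp B\tau/n_0$. With probability tending to one, $\vd(y)$ exceeds a positive constant. On that event $s_u^2$, $\vd(u)$ and $\cd(y,u)$ are bounded away from zero and infinity, because the $d_k$ are, and because $\cd(y,u)$ equals $\vd(y)$ for $\omega=1$ and $ns_u^2/\Nh$ for $\omega=d$. Hence $\gamma\asymp\tau/n_0$.

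Our main tool describes the predictions at the scale $\gamma$.

\begin{proposition}\label{prop}
Under (A1)--(A4), $\mh_k=c+\gamma u_k+R_k$ for $k\in U$, where $c=\bar y_d+\op(1)$ does not depend on $k$, and
\begin{enumerate}
\item[(i)] $N^{-1}\sum_Uh_kR_k=\op(\gamma)$ for every bounded vector $h$ that depends only on $S$;
\item[(ii)] $\Nh^{-1}\sum_Sd_kR_k^2=\gamma^2\{s_u^2/\Lambda+\op(1+1/\Lambda)\}$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Each sampled unit leaves a trace $\gamma u_k$ in its own prediction. Averaging over trees reduces the noise $R$ but keeps this trace. The trace is small enough to be harmless in \eqref{eq:rf} when $n_0$ is large. The equations \eqref{eq:cal}, however, are unchanged when $\mh-c$ is rescaled, so its smallness gives no protection there.

\begin{result}\label{res:main}
Under (A1)--(A4), for every bounded nonrandom survey variable $z$,
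\begin{equation}\label{eq:main}
N^{-1}\widehat t_{z,mc}=\bar z_d-\frac{\bar u_d\,\cd(z,u)+\op(1)}{\vd(u)+s_u^2/\Lambda},
\end{equation}
whereas
\begin{equation}\label{eq:mainrf}
N^{-1}\widehat t_{rf}=\bar y_d-\gamma\{\bar u_d+\op(1)\}+\op(n^{-1/2}).
\end{equation}
In particular, for the CART criterion $\omega=1$ with $\mt\to\infty$,
\begin{equation}\label{eq:rho}
N^{-1}\widehat t_{y,mc}=\bar y_d+\rho\,\{\bar y_S-\bar y_d+\op(1)\},\qquad
\rho=\frac{\Lambda\vd(y)}{\Lambda\vd(y)+s_u^2}.
\end{equation}
\end{result}

\begin{proof}
By Proposition \ref{prop}(i), each of $\bar R_U$, $\bar R_d$, $\cd(z,R)$ and $\cd(u,R)$ is $\op(\gamma)$. Together with (ii) and $\bar u_U=0$, this gives
\begin{gather*}
\bar m_U-\bar m_d=-\gamma\{\bar u_d+\op(1)\},\qquad
\cd(z,\mh)=\gamma\{\cd(z,u)+\op(1)\},\\
\vd(\mh)=\gamma^2\{\vd(u)+s_u^2/\Lambda\}\{1+\op(1)\}.
\end{gather*}
Substitute in \eqref{eq:mc} and \eqref{eq:rf}, noting that $\bar y_d-\bar m_d=\op(1)$. For $\omega=1$, we have $u=y-\bar y_S$ on $S$, which gives \eqref{eq:rho}.
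\end{proof}

Up to $\op(1)$, the factor $\bar u_d$ equals
\[
-\frac1n\sum_{k\in U}\pi_k(y_k-\bar y_U)\quad\text{if }\omega=1,\qquad
\frac1N\sum_{k\in U}d_k(y_k-\bar y_U)\quad\text{if }\omega=d .
\]
Call the design \emph{informative} if the relevant quantity is bounded away from zero. Then $N^{-1}\widehat t_{y,mc}-\bar y_d$ has exact order $\min(1,B\tau/n_0)$ in probability. Thus, under (A1)--(A4) and an informative design,
\begin{center}
\begin{tabular}{ll}
\hline
Property & Necessary and sufficient condition\\
\hline
$\widehat t_{rf}$ is root-$n$ consistent & $\tau=O(n_0/\sqrt n)$\rule{0pt}{14pt}\\
$\widehat t_{y,mc}$ is root-$n$ consistent & $B\tau=O(n_0/\sqrt n)$\\
$\widehat t_{y,mc}$ is consistent & $B\tau=o(n_0)$\\
\hline
\end{tabular}
\end{center}
If $\Lambda\to0$, the leading term in \eqref{eq:main} with $z=y$ is asymptotically $\varphi B$ times the one in \eqref{eq:mainrf}. Using design weights in the splitting criterion changes the constants but not the orders.

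For example, take $n_0\asymp n^{11/20}$, the order used by \cite{MT} and in the application of DGH, with $p\asymp n^{6/5}$ and $\mt=\lfloor\sqrt p\rfloor$. Then $\widehat t_{rf}$ is asymptotically equivalent to the H\'ajek estimator however fast $B$ grows. Calibration loses the root-$n$ rate as soon as $B\gg n^{1/20}/\log n$.

The next result is not restricted to linear calibration.

\begin{result}\label{res:any}
Assume (A1)--(A4) and $B\tau/n_0\to\infty$. There is a random variable $\epsilon_n=\op(1)$ such that, simultaneously for all real weights satisfying \eqref{eq:cal},
\[
\Big|\frac1N\sum_{k\in S}w_ku_k\Big|\le\epsilon_n\Big(\frac1N\sum_{k\in S}w_k^2\Big)^{1/2}.
\]
In particular, for $\omega=1$ and $\mt\to\infty$, any such weights with $\sum_Sw_k^2=\Op(N)$ satisfy
\[
\frac1N\sum_{k\in S}w_ky_k=\frac1n\sum_{k\in S}y_k+\op(1).
\]
\end{result}

\begin{proof}
Inserting Proposition \ref{prop} in \eqref{eq:cal} gives $\gamma\sum_Sw_ku_k=\sum_UR_k-\sum_Sw_kR_k$. Here $\sum_UR_k=\op(N\gamma)$, and $\sum_SR_k^2=\op(N\gamma^2)$ because $\Lambda\to\infty$. Apply the Cauchy--Schwarz inequality and note that $N^{-1}\sum_Sw_k^2\ge N/n\ge1$. For $\omega=1$, $\sum_Sw_ku_k=\sum_Sw_ky_k-N\bar y_S$.
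\end{proof}

Result \ref{res:any} allows any distance function and any further constraints. It covers the truncated and logit methods with fixed bounds, whenever they have a solution. Under an informative design, weights satisfying \eqref{eq:cal} for such a CART forest can estimate $t_y$ consistently only if their mean square diverges. For $\omega=d$ the same is true of the variable $d_k(y_k-\bar y_U)$.

\subsection{An example satisfying (H1)--(H7)}

We do not claim that greedy forests satisfy (H4). The following example shows that imposing it does not help. It uses a two-stratum design $\mathcal D$. A stratum $U_1$ of $3N/4$ units is fully enumerated, and half of the remaining stratum $U_2$ is selected by simple random sampling without replacement. Thus $n=7N/8$ and $\Nh=N$, and (H2), (H3) and (H6) hold.

\begin{result}\label{res:H}
Let $N=5n_0J/2$, where $J\ge2$ is a power of two and $n_0\ge N^{c_1}$ is a multiple of $16$. Use the design $\mathcal D$ with $p=N^2$, $\mt=1$, $n'=n$ and $B\to\infty$, and put $\beta=B(J-1)/N$. There are fixed populations, with binary $y$ and $\bar y_U=1/8$, for which (H1)--(H7) hold and
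\[
\frac{\widehat t_{rf}-\widehat t_\pi}{N}=-\Big\{\frac3{32}+\op(1)\Big\}\frac{J-1}N,\qquad
\frac{\widehat t_{y,mc}-\widehat t_\pi}{N}=-\Big\{\frac3{32}+\op(1)\Big\}\frac{212\,\beta}{403\,\beta+212}.
\]
\end{result}

The proof is in the Appendix. If $B/n_0\to\infty$, the calibrated estimate of the proportion $0.125$ converges to about $0.076$. Since $(J-1)/N\asymp1/n_0$, the first formula shows that the second term of \eqref{eq:DGH} is attained when $n_0=o(\sqrt n)$. It also shows that $\sqrt n(\widehat t_{rf}-t_y)/N$ has no centered normal limit when $n_0=O(\sqrt n)$.

\section{Asymptotic properties: A single tree}\label{sec:tree}

So far $p$ and $B$ have been large. A loss remains when $p=B=1$, once the weights are applied to a second variable, as they would be in a multipurpose survey.

\begin{result}\label{res:tree}
(i) Let $B=1$, with any splitting rule that leaves at least $n_0$ sampled units in each terminal node. Under (H1)--(H4), for every bounded nonrandom $z$,
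\[
N^{-1}\E|\widehat t_{z,mc}-t_z|\le Cn_0^{-1/2}.
\]
(ii) Let $N=2n_0J$, with $J$ even, $n_0$ a multiple of $4$, $J\to\infty$ and $n_0/\log N\to\infty$. Use the design $\mathcal D$ and the tree of Section \ref{sec:setup} with $p=1$ and $n'=n$. There are populations satisfying (H1)--(H7), and a variable $z$ with values $\pm1$, for which
\[
N^{-1}(\widehat t_{z,mc}-t_z)=-\frac{1+\op(1)}{8\sqrt{n_0}}.
\]
\end{result}

The proof is in the Appendix. For $n_0\asymp n^{11/20}$ the rate is $n^{-11/40}$, although the design weights give $n^{-1/2}$. Raising the node size does not guarantee the root-$n$ rate until $n_0\asymp n$, that is, until the number of terminal nodes is bounded.

\section{Final remarks}\label{sec:final}

Our lower bounds rely on unequal inclusion probabilities and on a forest with little predictive power. With equal probabilities $\bar u_d=0$, and \eqref{eq:main} gives consistency. Also, whenever \eqref{eq:DGH} holds, \eqref{eq:rf} yields $\bar m_U-\bar m_d=\Op(n^{-1/2}+n_0^{-1})$. The estimator \eqref{eq:mc} inherits this rate if $\vd(\mh)$ stays away from zero. When several forests are calibrated on together, Result \ref{res:any} applies to each one that meets its assumptions, however good the others are.

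The same observation gives a safeguard. Replace $\vd(\mh)$ in \eqref{eq:mc} by $\vd(\mh)+\eta$ for a fixed $\eta>0$, a form of the ridge calibration of \cite{MR09}. The slope is then at most $\{\vd(z)/(4\eta)\}^{1/2}$ in absolute value, and the rate in \eqref{eq:DGH} is recovered in probability. The predictions must be left on the scale of $y$, since standardizing them first would only multiply the error term in \eqref{eq:main} by $1/(1+\eta)$.

We have not determined the smallest $p$ for which Result \ref{res:main} holds, nor the worst-case rate for many trees in a fixed dimension.

\section*{Appendix}

\subsection*{Preliminary lemmas}

Until the end of the proof of Proposition \ref{prop}, we assume (A1)--(A4) and condition on a sample for which $\vd(y)$ exceeds a fixed positive constant. All bounds are uniform over such samples and over nodes. Put
\[
\ell=\log n,\qquad \delta=\ell/\sqrt{n_0},\qquad r_t=n'2^{-t},\qquad \kappa=\frac{\Nh\cd(y,u)}{ns_u^2}\asymp1 .
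\]
Then $\gamma=\tau\kappa(J-1)/\Nh$, $1/n_0=O(\gamma)$, $\gamma=O(\ell/n_0)$ and $\delta^3=o(\gamma)$. For vectors indexed by $U$, $|f|$ is the Euclidean norm. We also use
\[
\langle f,h\rangle=N^{-1}\sum_Uf_kh_k,\qquad \langle f,h\rangle_d=\Nh^{-1}\sum_Sd_kf_kh_k,
\]
with norms $\|f\|$ and $\|f\|_d\le C\|f\|$.

For a given tree and $A\subset U$, let $A'=A\cap S_b$ and let $\mu_A$ be the $d$-weighted mean of $y$ on $A'$. Let $g_b$ be the vector of predictions of tree $b$ minus its root mean $\mu_U$.

We compare each tree with an \emph{ideal tree}. It has its own subsample and is complete of depth $L$. Each internal node receives $\mt$ new independent columns, uniform on $\{-1,1\}^U$, and is split along the one with the largest criterion, without size restrictions. The criterion is zero if a child contains no subsampled unit. In both kinds of tree, ties are broken by independent continuous priorities attached to the candidates. Let $g^\circ$ be the analogue of $g_b$, set to zero on terminal nodes with no subsampled unit.

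A \emph{cell of order $t$} is the set of units with prescribed values in $t$ distinct columns. For $t\le L$, call such a cell $A$ \emph{regular} if $\#A\le2N2^{-t}$ and
\[
\Big|\sum_{A\cap S}d_k-2^{-t}\Nh\Big|\le C_0\ell\sqrt{r_t},\qquad
\Big|\sum_{A'}h_k-r_t\bar h_S\Big|\le C_0\ell\sqrt{r_t}
\]
for all $h=\omega^id^jy^q$ with $i,j,q\in\{0,1,2\}$. The first lemma is a union bound over cells, in the spirit of \cite{WW}.

\begin{lemma}\label{lem:reg}
For $C_0$ large enough, and for a given actual or ideal tree, the event $G$ that all cells of order at most $L$ are regular has probability at least $1-e^{-\ell^2}$ for large $n$. On $G$, all entries of $g_b$, respectively $g^\circ$, are $O(\delta)$.
\end{lemma}

\begin{proof}
The number of columns is polynomial in $n$ and $L=O(\ell)$, so there are $e^{O(\ell^2)}$ cells. Hoeffding's inequality for sampling without replacement controls $\sum_{S_b}h_k-n'\bar h_S$. Given $S_b$, units belong to a fixed cell independently with probability $2^{-t}$. The sums above have variance $O(r_t)$, and $\ell=o(\sqrt{r_t})$. By Bernstein's inequality, a fixed cell is therefore irregular with probability $O(e^{-cC_0^2\ell^2})$ for some $c>0$. Summing over cells proves the first claim.

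On $G$, by (A3), cells of order less than $L$ have at least $3n_0$ subsampled units. Those of order $L$ have at least $n_0$ and fewer than $3n_0$. An actual tree never cuts twice along the same binary variable on one path. Hence the terminal nodes of both kinds of tree are cells of order at most $L$. All such cells satisfy $\mu_A=\bar y_d+O(\delta)$.
\end{proof}

Actual trees share their columns and are dependent. The moments that we need involve only the paths followed by two units in two trees, and these paths rarely select a shared column.

\begin{lemma}\label{lem:couple}
Fix $k,i\in U$. Let $\Phi$ be a product of two or four factors, each of the form $g_b(j)-a$ with $b\in\{1,2\}$, $j\in\{k,i\}$ and a constant $a=O(\delta)$. Let $\Phi^\circ$ be the same product for two independent ideal trees. Then $\E\Phi=\E\Phi^\circ+o(\gamma^2)$, uniformly in $k,i$.
\end{lemma}

\begin{proof}
Visit the internal nodes on the paths of $k$ and $i$ in the two trees, once each and parents first, splitting to depth $L$ without size restrictions. There are at most $4L$ visits. We may draw $4L$ independent lists of $\mt$ variables in advance and give list $q$ to visit $q$. Call an entry \emph{shared} if its variable also occurs in another list. The number $s_q$ of shared entries in list $q$ satisfies $\E s_q\le4L\mt^2/p$.

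Condition on the lists and subsamples, and run three versions with the same priorities. Version I uses the columns of $X$. Version II gives every shared entry a new independent column, and so has the ideal law. Version III deletes the shared entries.

Before visit $q$, version III has seen only unshared columns of earlier lists. Given its history, the columns of list $q$ are therefore independent and uniform, both in version I and in version II. By symmetry, at the current node of version III, the best of these columns belongs to a shared entry with probability $s_q/\mt$ in each case. If this never happens, the three versions agree and select only unshared entries. This event has probability at least $1-2(4L)^2\mt/p$.

On this event the selected variables are distinct. If $G$ also holds for both actual trees, the size restrictions do not alter any of these splits and stop the paths at depth $L$. Version I then follows the actual algorithm. So the laws of the four values $g_b(j)$ and of their ideal counterparts are at total variation distance $O(\ell^2\mt/p)$. By Lemma \ref{lem:reg}, both products are bounded, and are $O(\delta^2)$ outside events of probability $2e^{-\ell^2}$. By (A4),
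\[
|\E\Phi-\E\Phi^\circ|=O\big(\delta^2\ell^2\mt/p+e^{-\ell^2}\big)=O\big(n_0^{-2}\ell^{-1}\big)=o(\gamma^2).\qedhere
\]
\end{proof}

Next consider a node $A$ of depth $t<L$ in an ideal tree. Let $\E_t$ denote expectation given the subsample and everything drawn at smaller depths. This information determines $A$ and whether it is regular. Let $\xi$ be the column selected at $A$, and put $\Sigma=\E_t(\xi\xi^\top)$ and $a_A=\one_{A'}\,d\,(y-\mu_A)$, with products taken entrywise.

\begin{lemma}\label{lem:split}
If $A$ is regular, then $\E_t(h^\top\xi)^4\le C\tau^2|h|^4$ for all $h\in\mathbb R^U$, and
\[
|\Sigma a_A-\tau\kappa\one_{A'}u|=o(\tau\sqrt{r_t}).
\]
\end{lemma}

\begin{proof}
The first claim follows from the union bound $2\mt e^{-x^2/2}$ on the conditional probability that $|h^\top\xi|>x|h|$.

Let $u_A=\one_{A'}\,\omega\,(y-\nu_A)$, where $\nu_A$ is the $\omega$-weighted mean of $y$ on $A'$. Regularity gives
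\[
|u_A-\one_{A'}u|=O(\delta\sqrt{r_t}),\qquad |u_A|^2=r_t\{s_u^2+O(\delta)\},\qquad
\frac{u_A^\top a_A}{|u_A|^2}=\kappa+O(\delta).
\]
If $\mt=1$, then $\Sigma$ is the identity, $a_A=u_A$ and $\tau=\kappa=1$, and we are done. Let $\mt\to\infty$ and $e=u_A/|u_A|$. Since $|a_A|=O(\sqrt{r_t})$, it suffices to prove
\begin{equation}\label{eq:op}
\|\Sigma-\tau ee^\top\|_{\rm op}=o(\tau).
\end{equation}

Put $\Omega=\sum_{A'}\omega_k$. The decrease in variance produced by a candidate $\xi^j$ is
\[
\frac{(u_A^\top\xi^j)^2}{\Omega^2-(\sum_{A'}\omega_k\xi^j_k)^2}.
\]
Fix $\eta\in(0,1)$. By Hoeffding's inequality, with probability tending to one all the denominators lie in $[(1-\eta)\Omega^2,\Omega^2]$. We now use Kolmogorov's lower exponential bound \citep[Lemma 8.1]{LT}: if $|e|=1$, $x\to\infty$ and $x\max_k|e_k|\to0$, then eventually
\[
\PP(e^\top\xi^j>x)\ge\exp\{-(1+\eta)x^2/2\}.
\]
It applies with $x^2=(1-\eta)\tau$, because $\max_k|e_k|=O(n_0^{-1/2})$, and the right side is then $\mt^{-1+\eta^2}$. So, with probability tending to one, some candidate has $e^\top\xi^j>x$, and the selected one has $(e^\top\xi)^2\ge(1-\eta)^2\tau$. As $\eta$ is arbitrary,
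\begin{equation}\label{eq:low}
e^\top\Sigma e\ge\{1-o(1)\}\tau .
\end{equation}

Let $f$ be a unit vector orthogonal to $e$, and $Z_j=(e^\top\xi^j)^2+(f^\top\xi^j)^2$. With independent standard normal variables $N_1,N_2$ and $0<s<1/2$,
\[
\E_t\exp(sZ_j)=\E_t\exp\{\sqrt{2s}\,(N_1e+N_2f)^\top\xi^j\}\le\E\exp\{s(N_1^2+N_2^2)\}=\frac1{1-2s}.
\]
By Jensen's inequality,
\[
e^\top\Sigma e+f^\top\Sigma f\le\E_t\max_jZ_j\le s^{-1}\log\{\mt/(1-2s)\}.
\]
Since $s$ can be taken arbitrarily close to $1/2$, the left side is at most $\{1+o(1)\}\tau$, uniformly in $f$. With \eqref{eq:low}, this gives $e^\top\Sigma e=\{1+o(1)\}\tau$ and $f^\top\Sigma f=o(\tau)$. The Cauchy--Schwarz inequality then gives $e^\top\Sigma f=o(\tau)$, and \eqref{eq:op} follows.
\end{proof}

Define the vector $f^*=\gamma(u-\bar u_d/\varphi)$ and the number
\[
v=\frac{B\gamma^2s_u^2}{\Lambda}=\frac{\tau(J-1)\kappa^2ns_u^2}{\varphi\Nh^2}\asymp\gamma .
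\]

\begin{lemma}\label{lem:ideal}
An ideal tree satisfies:
\begin{enumerate}
\item[(a)] $\|\E g^\circ-f^*\|=o(\gamma)$;
\item[(b)] $\E\langle h,g^\circ\rangle^2\le C\gamma^2\max_kh_k^2$ for every nonrandom $h$;
\item[(c)] $\E\|g^\circ\|_d^2=\{1+o(1)\}v$ and $\E\|g^\circ\|_d^4\le C\gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a regular internal node $A$ of depth $t$, put
\[
D_A=\sum_{A'}d_k=\{1+O(\delta)\}\frac{r_t\Nh}{n},\qquad T_A=a_A^\top\xi,\qquad W_A=\sum_{A'}d_k\xi_k .
\]
On $G$, the mean in the child containing $k\in A$ exceeds $\mu_A$ by
\begin{equation}\label{eq:inc}
\frac{\xi_kT_A}{D_A+\xi_kW_A}=\frac{\Delta_A(k)}{1-W_A^2/D_A^2},\qquad
\Delta_A(k)=\one_A(k)\frac{T_A}{D_A}\Big(\xi_k-\frac{W_A}{D_A}\Big).
\end{equation}
Let $\tilde g=\sum_A\Delta_A$, the sum being over regular internal nodes. On $G$ both children of $A$ are regular, so $T_A/D_A$ and $W_A/D_A$ are $O(\ell/\sqrt{r_t})$. Summing \eqref{eq:inc} along a path gives $\max_k|g^\circ(k)-\tilde g(k)|=O(\delta^3)=o(\gamma)$ on $G$. The variables whose moments we take are bounded by powers of $n$, so the complement of $G$ is negligible throughout. It is thus enough to prove (a) and (b) for $\tilde g$.

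(a) We have $\E_t(T_A\xi)=\Sigma a_A$ and $\E_t(T_AW_A)=(\one_{A'}d)^\top\Sigma a_A$. Regularity gives $\sum_{A'}d_ku_k/D_A=\bar u_d+O(\delta)$ and $\#A=O(r_t)$. By Lemma \ref{lem:split},
\[
\E_t\Delta_A=\frac{\tau\kappa n}{r_t\Nh}\,\one_A\,(\one_{S_b}u-\bar u_d)+\mathcal E_A,
\]
where $\mathcal E_A$ is supported on $A$ and $|\mathcal E_A|=o(\tau/\sqrt{r_t})$. The $2^t=n'/r_t$ nodes of depth $t$ partition $U$. Hence the sum of the $\mathcal E_A$ at that depth has $\|\cdot\|$-norm $o(\tau/r_t)$. Finally, $\E(\one_{S_b}u)=\varphi u$ and $\sum_{t<L}1/r_t=(J-1)/(\varphi n)$. Taking expectations and summing over $t$ gives (a).

(b) Let $\max_k|h_k|\le1$. Since $\#A=O(D_A)$,
\[
|h^\top\Delta_A|\le\frac{|T_A|}{D_A}\big\{|(\one_Ah)^\top\xi|+C|W_A|\big\}.
\]
By Lemma \ref{lem:split}, each of the three linear forms in $\xi$ has conditional $L^4$ norm $O(\sqrt{\tau r_t})$. So $h^\top\Delta_A$ has $L^2$ norm $O(\tau)$. Summing over at most $J-1$ nodes and dividing by $N$ gives $O(\gamma)$.

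(c) By \eqref{eq:inc}, the split at $A$ adds $T_A^2D_A/(D_A^2-W_A^2)$ to the $d$-weighted between-node sum of squares on $S_b$. On $G$, every terminal node $A$ has $\sum_{A\cap S}d_k=\{1+O(\delta)\}\varphi^{-1}\sum_{A'}d_k$. Therefore, on $G$,
\[
\|g^\circ\|_d^2=\frac{1+O(\delta)}{\varphi\Nh}\sum_A\frac{T_A^2}{D_A},
\]
again summing over regular internal nodes. By Lemma \ref{lem:split},
\[
\E_tT_A^2=a_A^\top\Sigma a_A=\{1+o(1)\}\tau\kappa^2r_ts_u^2,
\]
and $T_A^2/D_A$ has $L^2$ norm $O(\tau)$. Both claims follow.
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}

Given $X$, the $g_b$ are independent and identically distributed. Let $F=\E(g_1\mid X)$ and $\zeta=B^{-1}\sum_b(g_b-F)$. The decomposition holds with
\[
R=(F-f^*)+\zeta
\]
and with $c$ equal to the average of the root means minus $\gamma\bar u_d/\varphi$. Each root mean is within $O(n^{-1/2})$ of $\bar y_d$ in $L^2$, so $c=\bar y_d+\op(1)$.

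Each expectation below that involves $g_1$ and $g_2$ is a linear combination of the expectations in Lemma \ref{lem:couple}, with coefficients of bounded absolute sum. It can therefore be computed for independent ideal trees, with error $o(\gamma^2)$. By Lemma \ref{lem:ideal}(a),
\begin{equation}\label{eq:F}
\E\|F-f^*\|^2=\E\langle g_1-f^*,g_2-f^*\rangle=\|\E g^\circ-f^*\|^2+o(\gamma^2)=o(\gamma^2).
\end{equation}
For bounded $h$, Lemma \ref{lem:ideal}(b) gives
\[
\E\langle h,\zeta\rangle^2\le B^{-1}\E\langle h,g_1\rangle^2=O(\gamma^2/B)=o(\gamma^2).
\]
This proves (i).

For (ii), write
\begin{equation}\label{eq:zeta}
B\|\zeta\|_d^2=\frac1B\sum_b\|g_b-F\|_d^2+\frac1B\sum_{b\ne b'}\langle g_b-F,g_{b'}-F\rangle_d .
\end{equation}
By Lemma \ref{lem:ideal}(c), the variables $\|g_b\|_d^2$ have mean $\{1+o(1)\}v$ and variance $O(\gamma^2)$. By Lemma \ref{lem:couple}, their pairwise covariances are $o(\gamma^2)$. Since $B\to\infty$, their average is $\{1+\op(1)\}v$. By \eqref{eq:F}, $\|F\|_d=\Op(\gamma)=\op(\sqrt v)$. So the first term of \eqref{eq:zeta} is $\{1+\op(1)\}v$ as well.

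Given $X$, the summands in the second term are centered, and are uncorrelated for distinct unordered pairs. Centering in each argument does not increase the second moment. The second term therefore has second moment at most $2\E\langle g_1,g_2\rangle_d^2$. For independent ideal trees, condition on the second one and apply Lemmas \ref{lem:ideal}(b) and \ref{lem:reg}. This yields
\[
\E\langle g_1,g_2\rangle_d^2=O(\gamma^2\delta^2)+o(\gamma^2)=o(v^2).
\]
Hence $\|\zeta\|_d^2=\{1+\op(1)\}v/B=\{1+\op(1)\}\gamma^2s_u^2/\Lambda$. By \eqref{eq:F}, $\|R\|_d=\|\zeta\|_d+\op(\gamma)$, which gives (ii). All bounds are uniform over a set of samples whose probability tends to one, so the conditioning on $S$ can be removed. \qed

\subsection*{Proof of Result \ref{res:H}}

Let $y$ be the indicator of a fixed half of $U_2$, and draw $X$ as in (A2). Since $n/(Jn_0)=35/16$, (A1)--(A4) hold. Here $u=d(y-\bar y_d)$ on $S$ and $\gamma=(J-1)/N$. The pair $(d_k,y_k)$ takes the values $(1,0)$, $(2,0)$ and $(2,1)$ on three groups of relative sizes $3/4$, $1/8$ and $1/8$. Consequently, in probability,
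\[
\bar u_d\to\frac3{32},\qquad \cd(y,u)=\frac{ns_u^2}N\to\frac{53}{256},\qquad \vd(u)\to\frac{403}{1024}.
\]
Also $N\bar y_d=\widehat t_\pi$ and $s_u^2/\Lambda=ns_u^2/(N\beta)$. The last term of \eqref{eq:rf}, which is the source of the $\op(n^{-1/2})$ in \eqref{eq:mainrf}, vanishes because $\Nh=N$. The two formulas now follow from Result \ref{res:main}.

As in Lemma \ref{lem:reg}, with probability tending to one every cell of order $t\le L$ contains a fraction $\{1+O(\delta)\}2^{-t}$ of each of the three groups. Fix a sequence of matrices $X$ with this property for which the two formulas hold given $X$.

Since $U_1\subset S$, for \emph{every} sample the cells of order less than $L$ contain at least $\{3.75-o(1)\}n_0$ sampled units. Those of order $L$ contain between $\{1.875-o(1)\}n_0$ and $\{2.5+o(1)\}n_0$. So a node is split exactly when its depth is less than $L$ and the variable drawn there was not used by an ancestor. The partitions are thus independent of $S$, and (H4) follows from (H3).

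Grow the population forest without subsampling and with node size $n_0$. Its terminal nodes are also cells of order at most $L$. Every such cell has population mean $1/8+O(\delta)$. Both forests in (H5) therefore equal $1/8+O(\delta)$ everywhere, which proves (H5). The residuals $y-\widetilde m$ are bounded and their variance in $U_2$ tends to $1/4$. So (H7) follows from the central limit theorem for simple random sampling \citep{Ha}. \qed

\subsection*{Proof of Result \ref{res:tree}}

(i) Let $N_j$ be the population size of terminal node $j$ and $\Nh_j$ the sum of the design weights of its sampled units. Put $P_j=N_j/N$ and $\widehat P_j=\Nh_j/\Nh$. Conditioning on the partition and using (H3) and (H4),
\[
\E\sum_j(\Nh_j-N_j)^2\le\sum_{k,i\in U}\E\big|\E\{(d_kI_k-1)(d_iI_i-1)\mid\widehat{\mathcal P}\}\big|=O(N).
\]
Moreover,
\[
\sum_j(P_j-\widehat P_j)^2\le\frac2{N^2}\sum_j(\Nh_j-N_j)^2+\frac2{N^2}(\Nh-N)^2,
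\]
and $\widehat P_j\ge cn_0/N$ for some $c>0$. Hence $\chi^2=\sum_j(P_j-\widehat P_j)^2/\widehat P_j$ has expectation $O(1/n_0)$. If $\mu_j$ is the prediction in node $j$, then
\[
|\bar m_U-\bar m_d|=\Big|\sum_j(P_j-\widehat P_j)(\mu_j-\bar m_d)\Big|\le\chi\,\vd(\mh)^{1/2}.
\]
By \eqref{eq:mc} and the Cauchy--Schwarz inequality, $|N^{-1}\widehat t_{z,mc}-\bar z_d|\le\chi\,\vd(z)^{1/2}$. Since $\E|\bar z_d-\bar z_U|=O(n^{-1/2})$, (i) follows.

(ii) Divide $U$ into $J$ blocks of $M=2n_0$ units, each with $3M/4$ units in $U_1$ and $M/4$ in $U_2$. In block $j$, let $x_k=j$ and $z_k=\sigma_j=(-1)^j$, so that $t_z=0$. In each block, let $y^0$ equal $1$ on $M/8$ units of $U_2$, $-1$ on $M/8$ units of $U_1$, and $0$ elsewhere. Put
\[
y=y^0+\theta z,\qquad\theta=(8M)^{-1/2}=\frac1{4\sqrt{n_0}} .
\]
Every block has at least $3n_0/2$ sampled units. Thus every node with two or more blocks is split, and the terminal nodes are the blocks, in every sample and in the population. This gives (H4) and (H5). The population residuals are the $y^0_k$, whose variance in $U_2$ is $1/4$, so (H7) holds as above.

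For $k\in U_2$ let $\varepsilon_k=2I_k-1$. Let $Me_j$ and $Mf_j$ be the sums of $\varepsilon_k$ and of $\varepsilon_ky_k^0$ over the units of $U_2$ in block $j$. Then $\sum_je_j=0$, $\Nh_j=M(1+e_j)$, and the prediction in block $j$ is
\[
\mu_j=\theta\sigma_j+\frac{f_j}{1+e_j}.
\]
Write $\av$ for the average over $j$. Hoeffding's inequality and $M/\log N\to\infty$ give $\max_j|e_j|=\op(1)$. Each of $\av(f)$, $\av(\sigma e)$ and $\av(\sigma f)$ is $\Op(N^{-1/2})=\op(\theta)$. We claim that
\begin{equation}\label{eq:quad}
\av(ef)/\theta^2\to1,\qquad\av(f^2)/\theta^2\to1,\qquad\av(e^2)/\theta^2\to2
\end{equation}
in probability. After multiplication by $NM$, these three averages are quadratic forms in $\varepsilon$ with diagonal parts $N/8$, $N/8$ and $N/4$. The off-diagonal parts have coefficients in $\{0,1\}$ and involve only pairs in the same block. Products of two and of four distinct $\varepsilon_k$ have expectations $-1/(N_*-1)$ and $3/\{(N_*-1)(N_*-3)\}$, where $N_*=N/4$. Separating equal, overlapping and disjoint pairs, the second moment of each off-diagonal part is
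\[
O(NM)+O(NM^2/N)+O(N^2M^2/N^2)=o(N^2).
\]
This proves \eqref{eq:quad}.

It follows that $\bar z_d=\av(\sigma e)$ and $\bar m_d=\theta\av(\sigma e)+\av(f)$ are $\op(\theta)$, and that
\begin{align*}
\bar m_U-\bar m_d&=-\theta\av(\sigma e)-\av\{ef/(1+e)\}=-\theta^2\{1+\op(1)\},\\
\cd(z,\mh)&=\theta+\av(\sigma f)-\bar z_d\bar m_d=\theta\{1+\op(1)\},\\
\vd(\mh)&=\theta^2+2\theta\av(\sigma f)+\av\{f^2/(1+e)\}-\bar m_d^2=2\theta^2\{1+\op(1)\}.
\end{align*}
By \eqref{eq:mc}, $N^{-1}\widehat t_{z,mc}=-\{1+\op(1)\}\theta/2$, which is the claim. \qed

\end{document}
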